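# A Short Convergence Proof for the Bundle Method for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Nguyen, Strodiot and Nguyen for their bundle method and for the general algorithm behind it. We work under their hypotheses: a solvable convex equilibrium problem with a continuous bifunction, a monotonicity condition, a Lipschitz-type condition, and their restrictions on the parameters. Everything is reduced to showing that the decrease predicted by the model tends to zero. For serious steps this follows from one chain of inequalities. For null steps the predicted decrease contracts, up to a vanishing error. The null steps require the subgradients to be bounded on bounded sets. The original proof also uses this property, and an example shows that it cannot be omitted.

**Keywords** Equilibrium problems · Bundle methods · Auxiliary problem principle

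**Mathematics Subject Classification** 90C25 · 90C33 · 49J40

## 1 Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ is continuous, convex in its second argument, and zero on the diagonal. We study the equilibrium problem [1]

$$(EP)\qquad \text{find } p\in C \text{ such that } f(p,z)\ge 0 \text{ for all } z\in C,$$

which is assumed to have a solution. We also fix a differentiable function $h$, strongly convex with modulus $\beta>0$, whose gradient is continuous on $C$. Thus

$$D(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle\ \ge\ \frac\beta2\|z-x\|^2\qquad(x,z\in C).\tag{1}$$

The auxiliary problem principle, applied to variational inequalities by Cohen [3] and to (EP) by Mastroeni [9], passes from $x^k$ to the minimizer of $\epsilon_kf(x^k,\cdot)+D(\cdot,x^k)$ over $C$. Nguyen, Strodiot and Nguyen [12] replace $f(x^k,\cdot)$ by a convex lower model. The resulting trial point is accepted if it achieves a fraction $\mu$ of the decrease predicted by the model (a *serious step*). Otherwise the model is refined (a *null step*).

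Their main theorem says that the accepted points converge to a solution, under conditions (i), (ii) and (6) of Section 2. It is stated for general models in [12, Theorem 3] and for bundle models in [12, Theorem 6]. Theorems 4 and 5 of [12] complete it by treating an endless run of null steps. The theorem extends results of Mastroeni [9], Zhu and Marcotte [16], and Salmon, Strodiot and Nguyen [15]. See also the thesis [11], and [10] for inexact oracles.

The longest part of the proof in [12] concerns the null steps and follows Correa and Lemaréchal [4]. It shows that the model error tends to zero, then that the trial points converge to the exact proximal point, and finally that this point is the current iterate. Separate limit arguments treat the serious steps and the stopping test. For convex minimization, more recent analyses of null steps also give rates. Díaz and Grimmer [5] derive a quadratic recursion for the optimal values of the subproblems. Liang and Monteiro [7] derive a recursion for a gap used in a different acceptance test. Liao and Zheng [8] bound the model error through an upper estimate of the objective.

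Our proof follows the predicted decrease $t$. A single limit argument shows that $t\to0$ identifies a solution, for both kinds of steps, and it also justifies the stopping test. For null steps, the failed test and the newest cut immediately give

$$t_{i+1}\le\mu t_i+\langle s_i,y_i-y_{i+1}\rangle ,$$

where $y_i$ is the trial point and $s_i$ is the subgradient computed there. No exact proximal point, model-error estimate or subdifferential sum rule is needed. Neither is the Lipschitz continuity of $\nabla h$ assumed in [12]. We also supply the passage from limit points to the whole sequence, which [12] leaves implicit.

Several ingredients are borrowed. The Lyapunov function for the serious steps is that of [12]; we only shorten its analysis. Lemma 1 is the three-point inequality of Chen and Teboulle [2], and the last step in the proof of Theorem 1 is Opial's argument [13]. The aggregate function, the monotonicity of the optimal values during null steps, and the use of $t$ as an optimality measure are classical [4, 6]. What we add is the contraction above, a close relative of the classical null-step estimates, and the reduction of the whole proof to one lemma on $t$.

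One hypothesis has to be made explicit. The null-step proof in [12] takes the computed subgradients to be bounded, by a theorem valid in the interior of the domain. We state this as condition (S) and show that the null-step theorem is false without it. The results on infinite sequences of serious steps do not use (S).

Section 2 treats the general algorithm, and Section 3 the bundle algorithm and its stopping test. Section 4 specializes the result to variational inequalities.

## 2 The General Algorithm

We begin with a single subproblem.

**Definition 1** A *step* is a triple $(x,\epsilon,m)$, where $x\in C$, $\epsilon>0$, and $m:C\to\mathbb R$ is a convex function with $m\le f(x,\cdot)$ such that $\epsilon m+D(\cdot,x)$ attains its minimum over $C$. The minimizer $y$ is the *trial point*. We set

$$t=-m(y),\qquad a=\frac{\nabla h(x)-\nabla h(y)}{\epsilon},\qquad l(z)=-t+\langle a,z-y\rangle,$$

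and call $t$ the *predicted decrease* and $l$ the *aggregate function*. Given $\mu\in(0,1]$, the step is *serious* if

$$f(x,y)\le-\mu t,\tag{2}$$

and *null* otherwise.

In the terminology of [12], a step is serious exactly when $m$ is a $\mu$-approximation of $f(x,\cdot)$ at $x$. The minimum is attained whenever $m$ is lower semicontinuous, in particular for piecewise linear models. Expanding the definition of $D$ gives

$$\epsilon\,l(z)=D(z,y)+D(y,x)-D(z,x)-\epsilon t\qquad(z\in C).\tag{3}$$

When a step carries an index, so do $y$, $t$, $a$ and $l$.

**General Algorithm.**

**Step 1.** *Take $x^0\in C$, $\mu\in(0,1]$ and positive numbers $\epsilon_0,\epsilon_1,\dots$, and put $k=0$.*

**Step 2.** *Choose $m_k$ so that $(x^k,\epsilon_k,m_k)$ is a serious step, and let $x^{k+1}$ be its trial point.*

**Step 3.** *Replace $k$ by $k+1$ and return to Step 2.*

The next two lemmas hold for serious and null steps alike.

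**Lemma 1** *Every step satisfies*

$$l\le m\le f(x,\cdot)\quad\text{on } C,\tag{4}$$

$$D(x,y)+D(y,x)\le\epsilon t.\tag{5}$$

*Proof.* Let $z\in C$ and $y_\tau=y+\tau(z-y)$ with $0<\tau\le1$. The gradient of $D(\cdot,x)$ at $y$ is $-\epsilon a$. By the minimality of $y$ and the convexity of $m$,

$$0\le\epsilon\,[m(y_\tau)-m(y)]+D(y_\tau,x)-D(y,x)\le\tau\epsilon\,[m(z)-l(z)]+o(\tau).$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives (4). In particular $l(x)\le f(x,x)=0$, which is (5) by (3). □

**Lemma 2** *Let $(x_j,\epsilon_j,m_j)$ be steps whose parameters $\epsilon_j$ lie in a compact subset of $(0,\infty)$. If $x_j\to\bar x$ and $t_j\to0$, then $y_j\to\bar x$, $a_j\to0$, and $\bar x$ solves (EP).*

*Proof.* By (1) and (5), $y_j\to\bar x$, so $a_j\to0$ by continuity of $\nabla h$. Hence $l_j(z)\to0$ for each $z\in C$, and $f(x_j,z)\ge l_j(z)$ yields $f(\bar x,z)\ge0$. □

We can now prove Theorem 3 of [12].

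**Theorem 1** *Suppose that there are constants $\gamma,c,d>0$ and a function $g:C\times C\to[0,\infty)$ such that, for all $x,y,z\in C$,*

*(i) $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\,g(x,y)$;*

*(ii) $f(x,z)-f(y,z)-f(x,y)\le c\,g(x,y)+d\,\|z-y\|^2$.*

*Suppose also that, for some $\underline\epsilon$ and all $k$,*

$$\frac c\gamma\le\mu\le1,\qquad 0<\underline\epsilon\le\epsilon_{k+1}\le\epsilon_k<\frac{\beta\mu}{2d}.\tag{6}$$

*Then the sequence $\{x^k\}$ of the General Algorithm converges to a solution of (EP), and $t_k\to0$.*

*Proof.* Let $p$ be any solution, and write $x=x^k$, $y=x^{k+1}$. Then

$$\begin{aligned}
f(p,y)-f(p,x)-d\|y-x\|^2&\le f(x,y)+c\,g(p,x)&&\text{by (ii)}\\
&\le f(x,y)-\mu f(x,p)&&\text{by (i) and } c\le\mu\gamma\\
&\le-\mu\,[t_k+l_k(p)]&&\text{by (2) and (4)}\\
&=\frac{\mu}{\epsilon_k}\,[D(p,x)-D(p,y)-D(y,x)]&&\text{by (3).}
\end{aligned}$$

Put $V_k(p)=D(p,x^k)+\frac{\epsilon_k}{\mu}f(p,x^k)$ and $\kappa=\frac\beta2-\frac{\epsilon_0d}{\mu}>0$. Multiply the chain by $\epsilon_k/\mu$, and use (1), $f(p,\cdot)\ge0$ and $\epsilon_{k+1}\le\epsilon_k\le\epsilon_0$. This gives

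$$\frac\beta2\|x^{k+1}-p\|^2\le V_{k+1}(p)\le V_k(p)-\kappa\|x^{k+1}-x^k\|^2.\tag{7}$$

So $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. Since $f$ vanishes on the diagonal and is uniformly continuous on bounded subsets of $C\times C$, (5) and (2) give

$$0\le t_k\le-f(x^k,x^{k+1})/\mu\to0.$$

By Lemma 2, the limit $\bar x$ of a convergent subsequence of $\{x^k\}$ is a solution, so (7) holds with $p=\bar x$. The nonincreasing sequence $V_k(\bar x)$ tends to $0$ along that subsequence, and therefore tends to $0$. By (7), $x^k\to\bar x$. □

**Remark 1** The term $f(p,x^k)$ cannot simply be dropped from $V_k$, since a serious step may move away from the solution. Take $C=\mathbb R$, $h(z)=z^2/2$ and $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi(z)=\max\{z,-z/10\}$. Conditions (i) and (ii) hold with $g=0$ and arbitrary constants, and the only solution is $0$. For $\mu=1/4$, the step with $x=1$, $\epsilon=3$ and $m(z)=z-1$ is serious, and its trial point is $-2$.

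## 3 The Bundle Algorithm

Let now $\mu\in(0,1)$. To find a serious step at $x^k$, the method of [12] tries a sequence of steps $(x^k,\epsilon_k,m_i)$, $i=1,2,\dots$, where we omit the index $k$ on the inner quantities. Let $s_i$ be the subgradient of $f(x^k,\cdot)$ computed at the trial point $y_i$. The models must satisfy, on $C$,

(C1) $\quad m_i\le f(x^k,\cdot)$,

(C2) $\quad m_{i+1}\ge f(x^k,y_i)+\langle s_i,\cdot-y_i\rangle$,

(C3) $\quad m_{i+1}\ge l_i$.

For instance, $m_{i+1}$ can be the maximum of the right-hand sides of (C2) and (C3).

**Bundle Algorithm.** *Take $x^0\in C$, $\mu\in(0,1)$ and positive numbers $\epsilon_0,\epsilon_1,\dots$, and put $k=0$, $i=1$.*

**Step 1.** *Choose a convex model $m_i$ in accordance with (C1)–(C3), and compute the trial point $y_i$ of $(x^k,\epsilon_k,m_i)$.*

**Step 2.** *If this step is serious, put $x^{k+1}=y_i$, replace $k$ by $k+1$, and reset $i$ to $1$. If it is null, replace $i$ by $i+1$.*

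**Step 3.** *Return to Step 1.*

For the null steps we use the following condition.

(S) For each fixed $k$, the computed subgradients of $f(x^k,\cdot)$ are bounded on bounded subsets of $C$.

A convex function that is finite on an open convex set has bounded subgradients on each compact subset of that set [14, Theorem 24.7]. So (S) holds if the $s_i$ are subgradients of a finite convex extension of $f(x^k,\cdot)$ to an open convex set containing $C$. This is the theorem invoked in the proof of [12, Lemma 1].

The next result gives Theorems 4 and 5 of [12]. It does not need (i), (ii) or (6).

**Theorem 2** *Assume (S). If all the steps tried at $x^k$ are null, then $t_i\to0$ and $x^k$ solves (EP). Consequently, if $x^k$ is not a solution, a serious step is found after finitely many trials.*

*Proof.* Write $x=x^k$ and $w_i=\epsilon_kt_i-D(y_i,x)$. Recall that $m_{i+1}(y_{i+1})=-t_{i+1}$ and that $f(x,y_i)>-\mu t_i$, the step being null. We have

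$$\begin{aligned}
D(x,y_i)&\le w_i&&\text{by (5)},\\
D(y_{i+1},y_i)&\le w_i-w_{i+1}&&\text{by (C3) at } y_{i+1}\text{ and (3)},\\
t_{i+1}&\le\mu t_i+\langle s_i,y_i-y_{i+1}\rangle&&\text{by (C2) at } y_{i+1}.
\end{aligned}$$

By the first two lines, $\{w_i\}$ is nonnegative and nonincreasing. By (1), the same lines then show that $\{y_i\}$ is bounded and $y_{i+1}-y_i\to0$. In view of (S), the third line becomes

$$t_{i+1}\le\mu t_i+o(1).$$

For each $\eta>0$ we thus have $t_{i+1}-\eta\le\mu(t_i-\eta)$ for all large $i$, so $\limsup t_i\le\eta$. Since $t_i\ge0$ by (5), it follows that $t_i\to0$. Lemma 2, applied with the constant sequence $x$, shows that $x$ is a solution. □

For the stopping test, put $\delta=-l(x)=t+\langle a,y-x\rangle$. By (4), $\delta\ge0$ and

$$f(x,z)\ge\langle a,z-x\rangle-\delta\qquad(z\in C).$$

Following [12], we call $x$ a *$\Delta$-stationary point* if such an inequality holds with $\|a\|\le\Delta$ and $\delta\le\Delta$. The stopping test checks these two bounds after Step 1. The following theorem contains Theorems 6 and 7 of [12].

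**Theorem 3** *Run the Bundle Algorithm under assumptions (i), (ii) and (6), with $\mu<1$.*

*(a) If there are infinitely many serious steps, then $\{x^k\}$ converges to a solution of (EP), and $a\to0$, $\delta\to0$ along the serious steps.*

*(b) If there are finitely many and (S) holds, then the last iterate solves (EP), and $a\to0$, $\delta\to0$ along the final run of null steps.*

*In particular, under (S), for every $\Delta>0$ the stopping test is met after finitely many trials, at a $\Delta$-stationary point.*

*Proof.* In case (a) the serious steps form a run of the General Algorithm, and Theorem 1 applies. In case (b) Theorem 2 applies. Along the steps in question, $x$ therefore converges to a solution and $t\to0$. Lemma 2 gives $a\to0$ and $y-x\to0$, and hence $\delta\to0$. □

**Remark 2** Without (S), Theorem 2 is false if arbitrary subgradients relative to $C$ are allowed. Let $C$ be the closed unit disc in $\mathbb R^2$, and take

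$$h=\tfrac12\|\cdot\|^2,\qquad \epsilon_0=1,\qquad e=(1,0),\qquad f(x,y)=\langle e,x-y\rangle.$$

Conditions (i) and (ii) hold with $g=0$ and arbitrary constants, and $x^0=0$ is not a solution. With $u_i=(\cos2^{-i},\sin2^{-i})$, define

$$q_i(z)=-\langle u_i,z\rangle-\frac1\mu-2^{-i},\qquad r_i(z)=-\langle e,z\rangle-N_i\,(1-\langle u_i,z\rangle),$$

where $N_i>0$ is so large that $r_i(u_{i+1})\le q_{i+1}(u_{i+1})$.

On $C$ we have $r_i\le f(0,\cdot)$, with equality at $u_i$. So $r_i$ is the cut at $u_i$ given by the subgradient $s_i=N_iu_i-e$. Moreover $q_i\le q_{i+1}\le f(0,\cdot)$ on $C$, because $\|u_{i+1}-u_i\|\le2^{-i-1}$ and $\|u_i-e\|\le2^{-i}$.

Take $m_1=q_1$ and $m_{i+1}=\max\{q_{i+1},r_i\}$. The point $u_i$ minimizes $q_i+h$, and $m_i\ge q_i$ with equality at $u_i$. Hence $y_i=u_i$ and $l_i=q_i$, so (C1)–(C3) hold. But $t_i>1/\mu$, so $f(0,u_i)\ge-1>-\mu t_i$, and every step is null.

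## 4 Application to variational inequality problems

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and take

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$

Then (EP) is a generalized variational inequality. With $s_i\in F(x^k)+\partial\varphi(y_i)$, condition (S) holds automatically. As in [12], call $F$ *$\varphi$-co-coercive with constant $\gamma>0$* if (i) holds with $g(x,y)=\|F(x)-F(y)\|^2$. We recover [12, Theorem 8], which goes back to [15]; the verification of (ii) is that of [12].

**Theorem 4** *Suppose that this variational inequality has a solution and that $F$ is $\varphi$-co-coercive with constant $\gamma$. Let $\mu\in(0,1)$, and let $\{\epsilon_k\}$ be nonincreasing and bounded away from zero, with $\epsilon_0<2\beta\gamma\mu^2$. Then the iterates of the Bundle Algorithm either converge to a solution or end at a solution.*

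*Proof.* By Young's inequality,

$$f(x,z)-f(y,z)-f(x,y)=\langle F(x)-F(y),z-y\rangle\le\mu\gamma\,g(x,y)+\frac1{4\mu\gamma}\|z-y\|^2.$$

Thus (ii) and (6) hold with $c=\mu\gamma$ and $d=1/(4\mu\gamma)$, and Theorem 3 applies. □

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
2. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
3. Cohen, G.: Auxiliary problem principle extended to variational inequalities. J. Optim. Theory Appl. **59**, 325–333 (1988)
4. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
5. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. arXiv:2105.07874
6. Hiriart-Urruty, J.B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms. Springer, Berlin (1993)
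7. Liang, J., Monteiro, R.D.C.: A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. arXiv:2110.01084
8. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
9. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., Giannessi, F., Maugeri, A. (eds.), Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
10. Meng, F.Y., Pang, L.P., Lv, J., Wang, J.H.: An approximate bundle method for solving nonsmooth equilibrium problems. J. Global Optim. (2017), doi:10.1007/s10898-016-0490-9
11. Nguyen, T.T.V.: Towards Interior Proximal Point Methods for Solving Equilibrium Problems. Ph.D. thesis, University of Namur (2008)
12. Nguyen, T.T.V., Strodiot, J.J., Nguyen, V.H.: A bundle method for solving equilibrium problems. Math. Program. **116**, 529–552 (2009). Statements are numbered as in the accepted manuscript.
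13. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Salmon, G., Strodiot, J.J., Nguyen, V.H.: A bundle method for solving variational inequalities. SIAM J. Optim. **14**, 869–893 (2004)
16. Zhu, D., Marcotte, P.: Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. SIAM J. Optim. **6**, 714–726 (1996)
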